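# A Short Proof of Sharp Adaptive Asymptotics in Minimax Testing for Ellipsoids, with Rates for Besov Bodies

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* Primary 62G10; Secondary 62G20.

*Key words and phrases:* minimax hypothesis testing, adaptation, Gaussian sequence model, sharp asymptotics.

**Abstract.** In the Gaussian sequence model with noise level $\varepsilon$, we test a zero mean against a union of $l_q$-ellipsoids with $l_p$-ellipsoids removed. The shape parameters range over a compact subset of the two main regions of Gaussian asymptotics, and the outer radii over a compact interval. Ingster (1998) bounded the minimax second kind error by $(1-\alpha)\Phi(\sqrt{2\log\log\varepsilon^{-1}}-u_\varepsilon)+o(1)$, where $u_\varepsilon$ is the infimum of the values of a family of convex extreme problems. He showed that the bound is sharp when this infimum is nearly attained on an open set of parameters. His proof rests on a detailed solution of the extreme problems.

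We give a self-contained proof in which they are never solved. Hölder's inequality localizes both signals and priors, and averaging over short blocks makes the Berry–Esseen inequality applicable. Three of the four exceptional manifolds in the original statement no longer have to be excluded. The same argument gives the adaptive rates for Besov bodies in these regions, with one power sum per level as the test statistic.

## 1 Introduction

### 1.1 Minimax setting

The observation is $x=\xi+v$, where $\xi_1,\xi_2,\dots$ are independent standard Gaussian variables and $v\in l_2$. Write $P_v$ for its law and $\Phi$ for the standard Gaussian distribution function. For a randomized test $\psi$ of $v=0$ against $v\in V$, put
$$\alpha(\psi)=E_0\psi,\qquad \beta(\psi,V)=\sup_{v\in V}E_v(1-\psi),\qquad \beta(\alpha,V)=\inf_{\alpha(\psi)\le\alpha}\beta(\psi,V).$$
The level $\alpha\in(0,1)$ is fixed, and limits are taken as $\varepsilon\to0$.

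### 1.2 Ellipsoids and Besov bodies

Let $\kappa=(p,q,r,s)$, with $0<p<\infty$, $0<q\le\infty$ and $r,s$ real. For $\tau=(\kappa,R)$ the ellipsoidal alternative is
$$V_\varepsilon(\tau,\rho)=\{v\in l_2:\ \|(i^rv_i)\|_{l_p}\ge\rho/\varepsilon,\ \ \|(i^sv_i)\|_{l_q}\le R/\varepsilon\}.$$
Split the indices into levels $I_j=\{i:2^j\le i<2^{j+1}\}$, $j\ge0$. For $\tau=(\kappa,h,t,R)$ the Besov alternative is
$$V_\varepsilon(\tau,\rho)=\{v\in l_2:\ \|(2^{jr}\|v\|_{l_p(I_j)})_j\|_{l_h}\ge\rho/\varepsilon,\ \ \|(2^{js}\|v\|_{l_q(I_j)})_j\|_{l_t}\le R/\varepsilon\}.$$
The proofs apply unchanged if any of these inequalities is made strict.

A *prior* is a sequence $\bar\pi=(\pi_i)$ of symmetric probability measures on the line, identified with their product. We write $\pi(\varphi)=\int\varphi\,d\pi$. Following [3, 5], set
$$(\bar\pi,\bar\nu)=\sum_i(\pi_i,\nu_i),\qquad(\pi,\nu)=\iint(e^{vv'}-1)\,\pi(dv)\nu(dv')=\sum_{l\ge1}\frac{\pi(v^{2l})\,\nu(v^{2l})}{(2l)!},\tag{1.1}$$
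and let $\|\cdot\|$ be the associated norm. The difficulty of the problem with known $\tau$ is measured by
$$u_\varepsilon(\tau,\rho)=\inf\Big\{\|\bar\pi\|:\ \sum_ii^{rp}\pi_i(|v|^p)\ge(\rho/\varepsilon)^p,\ \ \sum_ii^{sq}\pi_i(|v|^q)\le(R/\varepsilon)^q\Big\}.\tag{1.2}$$
For $q=\infty$ the last constraint means that $i^s|v|\le R/\varepsilon$ holds $\pi_i$-almost surely for all $i$. This is the function used in [4], where its exact definition is recalled in Section 4.2. Allowing nonsymmetric measures does not change it, since symmetrization only removes the odd moments from the norm. We use the same function for Besov bodies, so it does not depend on $h,t$.

Put
$$a_1=r+\tfrac1p-\tfrac14,\qquad b_1=s+\tfrac1q-\tfrac14,\qquad a_2=r+\tfrac1{2p},\qquad b_2=s+\tfrac1{2q},$$
$$J=a_2b_1-a_1b_2,\qquad\bar\lambda=s-pr/q=b_2-pa_2/q.$$
In the notation of [4], $J=I/(8pq)$ and $\bar\lambda=\lambda/q$ for $q<\infty$. We work in the regions
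$$\Xi_{G_1}=\{0<a_1<b_1,\ J<0\},\qquad\Xi_{G_2}=\{a_2>0,\ \bar\lambda>0,\ J>0\},\tag{1.3}$$
whose points we call *type 1* and *type 2*. The Appendix checks that (1.3) covers the two main Gaussian regions of [4]. The topology is that of the coordinates $(p,1/q,r,s)$, in which the two regions are open and disjoint. Let $\phi(\kappa)=1/b_1$ for type 1 and $\phi(\kappa)=1/b_2$ for type 2. This function is positive and continuous.

### 1.3 Adaptive setting

When $\tau$ is only known to lie in a set $\Gamma$, radii $\rho_\varepsilon(\tau)>0$ are given and the alternative becomes
$$V_\varepsilon(\Gamma)=\bigcup_{\tau\in\Gamma}V_\varepsilon(\tau,\rho_\varepsilon(\tau)).$$
Spokoiny [9, 10] found that adaptation costs a power of $\log\log\varepsilon^{-1}$ in the radii. Ingster [4] obtained the sharp asymptotics for ellipsoids and the rates for Besov bodies.

The proof in [4] draws on the long analysis of (1.2) by Ingster and Suslina [5]. It needs the three-point form of the minimizers, their asymptotics and tails, their dependence on $\kappa$, and the decay of their mutual scalar products. The adaptive problem is also treated in the monograph [6, Chapter 7], again with tests built from solutions of extreme problems; see the account in [7, Remark 2].

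Among later works, Ji and Nussbaum [7] study sharp adaptation to $R$ alone for $p=q=2$. Zheng and Wang [12] relate detection of general sets of Gaussian shifts to a minimal second moment. Their general comparison loses a constant factor in amplitude, which the sharp asymptotics cannot afford. We know of no earlier proof of Ingster's theorem that avoids solving (1.2).

## 2 Main results

Fix a compact set $K\subset\Xi_{G_1}\cup\Xi_{G_2}$ and a compact interval $D\subset(0,\infty)$. Put
$$u_\varepsilon(\tau)=u_\varepsilon(\tau,\rho_\varepsilon(\tau)),\qquad u_\varepsilon(\Gamma)=\inf_{\tau\in\Gamma}u_\varepsilon(\tau),$$
$$U=\sqrt{2\log\log\varepsilon^{-1}},\qquad H_\varepsilon=U-u_\varepsilon(\Gamma).$$
Call a subset of $\Gamma$ *wide* if it does not depend on $\varepsilon$ and the values of $\phi$ on it cover a nondegenerate interval.

**Theorem 1.** *Consider ellipsoids, with $\Gamma\subset K\times D$.*

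1. *One has*
$$\beta(\alpha,V_\varepsilon(\Gamma))\le(1-\alpha)\Phi(H_\varepsilon)+o(1).$$
2. *Suppose that for every $\gamma>0$ there is a wide set $\Gamma_\gamma\subset\Gamma$ on which $u_\varepsilon(\tau)<u_\varepsilon(\Gamma)+\gamma$ for all small $\varepsilon$. Then*
$$\beta(\alpha,V_\varepsilon(\Gamma))\ge(1-\alpha)\Phi(H_\varepsilon)+o(1).$$

**Remark 2.1.** This contains Theorem 1 of [4]. Indeed, $\{(\kappa,R(\kappa)):\kappa\in\Delta\}$ is wide when $\Delta$ is open and nonempty, as one sees by varying $s$. That an interval of values of $\phi$ is enough was noted in [4, Remark 2.1].

The theorem in [4] also requires $K$ to avoid the manifolds $p=q$, $p=2$ and $sq(4-p)=rp(4-q)$. We do not need this. The boundary $J=0$, which contains the case $p=q=2$, is excluded both there and here.

**Remark 2.2.** The asymptotic evaluation of (1.2), with its constant, is a separate result of [5]. We neither use it nor reprove it.

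Define the adaptive critical radii by
$$\rho^*_\varepsilon(\tau)=\begin{cases}\varepsilon U^{1/2}\big(R/(\varepsilon U^{1/2})\big)^{a_1/b_1}&\text{for type 1},\\ \varepsilon U^{1/p}\big(R/(\varepsilon U^{1/q})\big)^{a_2/b_2}&\text{for type 2}.\end{cases}$$
The next statement gives Theorem 2 and Corollary 2.1 of [4].

**Theorem 2.** *Consider Besov bodies, with $\Gamma\subset K\times[h_0,\infty]^2\times D$ and $h_0>0$. There are constants $0<c<C$ with the following properties.*

1. *If $u_\varepsilon(\Gamma)\ge CU$ for small $\varepsilon$, there are tests $\psi_\varepsilon$ with $\alpha(\psi_\varepsilon)\to0$ and $\beta(\psi_\varepsilon,V_\varepsilon(\Gamma))\to0$.*
2. *If $u_\varepsilon(\tau)\le cU$ on a wide set for small $\varepsilon$, then $\beta(\alpha,V_\varepsilon(\Gamma))\to1-\alpha$.*

*The two hypotheses may be replaced by $\rho_\varepsilon\ge C\rho^*_\varepsilon$ on $\Gamma$ and by $\rho_\varepsilon\le c\rho^*_\varepsilon$ on a wide set, respectively.*

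Section 3 replaces the solution of (1.2). It shows that any prior or signal obeying a crude moment bound can be truncated and averaged at negligible cost. Section 4 proves the lower bounds. Truncated priors at different scales are independent, so no joint normal approximation is needed. Sections 5 and 6 prove the upper bounds, using one preliminary test to detect all signals that violate the moment bound.

Several ingredients are borrowed.

- The norm (1.1), and the test statistic attached to a prior of least norm, come from [3, 5].
- Mixing over scales and taking a union of tests follow [9, 4]. The treatment of the averaged likelihood ratio goes back to [1, 2].
- Power sums over levels are used in [10].
- Interpolation inequalities and monotonicity of power are used in [4, Section 5] to discard levels of Besov bodies.
- Blocks of slowly growing length are familiar from adaptive estimation [11, Chapter 3].

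The simplification comes from localizing in index and amplitude at once (Lemma 3.2), and from imposing regularity before minimizing (Lemma 3.4).

Apart from elementary facts, we use only the Berry–Esseen inequality [8, Chapter V]. If $Y_i$ are independent and their sum has variance $b^2>0$, then the distribution function of the standardized sum differs from $\Phi$ by at most $Cb^{-3}\sum_iE|Y_i-EY_i|^3$, with $C$ absolute.

## 3 Localization

From now on, the constants $c,C>0$ may change from line to line. They depend only on $K,D,h_0$ and on any parameter shown as a subscript. All estimates hold for small $\varepsilon$, uniformly in $\tau$. Put
$$\ell=\log\varepsilon^{-1},\qquad\Lambda=\log\ell,\qquad L=\ell^{1/4},\qquad\eta=1/\lceil\Lambda^2\rceil.$$
Thus $U=\sqrt{2\Lambda}$ and $U/\Lambda\to0$.

### 3.1 Normalization

To each $\tau$ we attach a typical index $n$, a number $k$ of active coordinates and an amplitude $z$. They are the positive reals defined by
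$$(k,z)=\begin{cases}(n,\ U^{1/2}n^{-1/4})&\text{for type 1},\\ (Un^{1/2},\ 1)&\text{for type 2},\end{cases}\qquad n^sk^{1/q}z=R/\varepsilon.$$
Then $n^rk^{1/p}z=\rho_\varepsilon^*/\varepsilon$ and
$$\log n=\phi(\kappa)\ell+O(\log\Lambda),\qquad kz^2=U\sqrt n,\qquad\sqrt n\le k\le n,\qquad z\le1.\tag{3.1}$$

A prior defines a measure $\mu$ on pairs $(y,w)\in(0,\infty)^2$ by
$$\int\varphi\,d\mu=\frac1k\sum_i\int_{v\ne0}\varphi\Big(\frac in,\frac{|v|}z\Big)\pi_i(dv).$$
Let $\mu_j$ be the part coming from $i\in I_j$. Put
$$F(\bar\pi)=\int y^{rp}w^p\,d\mu,\qquad G(\bar\pi)=\|y^sw\|_{L_q(\mu)},$$
$$\mathsf u_\tau(f)=\inf\{\|\bar\pi\|:F(\bar\pi)\ge f,\ G(\bar\pi)\le1\}.$$
With $f_\tau=(\rho_\varepsilon(\tau)/\rho^*_\varepsilon(\tau))^p$ we have $u_\varepsilon(\tau)=\mathsf u_\tau(f_\tau)$.

We identify a vector $v$ with the prior $\pi_i=(\delta_{v_i}+\delta_{-v_i})/2$. The ellipsoidal alternative is then $\{F(v)\ge f_\tau,\ G(v)\le1\}$.

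Convex combinations of priors are taken coordinatewise. Under this operation $F$ is affine, the sets $\{G\le c\}$ are convex, and the norm is convex. By (1.1), decreasing the $|v_i|$ does not increase the norm.

### 3.2 The interpolation inequality

For an even integer $m\ge4$, let
$$e_0=(1,s,1/q),\qquad e_1=(2,-\tfrac12,1),\qquad e_2=\begin{cases}(0,-1,1)&\text{for type 1},\\ (m,-\frac12,1)&\text{for type 2}.\end{cases}$$
The conditions (1.3) say that $(p,rp,1)$ lies inside the cone spanned by these vectors when $m$ is large.

**Lemma 3.1.** *There are $m$ and $\delta\in(0,1)$ such that, for $\kappa\in K$ and $|\theta|,|\theta'|\le2\delta$,*
$$(p+\theta,\ rp+\theta',\ 1)=c_0e_0+c_1e_1+c_2e_2\qquad\text{with }\ \delta\le c_0,c_1,c_2\le1/\delta.\tag{3.2}$$

*Proof.* The determinant of $e_0,e_1,e_2$ is $-2b_1$ for type 1 and $(m-2)b_2$ for type 2, so it is bounded away from zero. For $\theta=\theta'=0$ the coefficients are
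$$c_0=\frac{pa_1}{b_1},\qquad c_1=\frac{p(b_1-a_1)}{2b_1},\qquad c_2=-\frac{2pJ}{b_1}\qquad\text{(type 1)},$$
$$c_0=\frac{pa_2}{b_2},\qquad c_1=\frac{\bar\lambda}{b_2}-c_2,\qquad c_2=\frac{4pJ}{(m-2)b_2}\qquad\text{(type 2)}.$$
By (1.3) they are positive on $K$ once $m$ is large. Continuity and compactness give $\delta$. ∎

Fix these $m$ and $\delta$, and write $j_*=\log_2n$. Call a prior *$A$-moderate* for $\tau$ if, for all $j\ge0$,
$$\|y^sw\|_{L_q(\mu_j)}\le2^{|s|},\qquad\sum_{i\in I_j}\pi_i(v^2+v^m)\le AU2^{j/2}(1+|j-j_*|).\tag{3.3}$$
The function $\omega(y,w)=\max(y,1/y)\max(w,1/w)$ measures how far a coordinate is from the typical index and amplitude.

**Lemma 3.2.** *An $A$-moderate prior satisfies*
$$\int y^{rp}w^p\omega^\delta\,d\mu_j\le C(A+A^\delta)\,2^{-\delta|j-j_*|/2}.\tag{3.4}$$
*Hence $F\le C(A+A^\delta)$, and the set $\{\omega>L\}$ contributes at most $C_AL^{-\delta}$ to $F$.*

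*Proof.* Put $X_0=y^sw$ and $X_1=y^{-1/2}w^2$. Put $X_2=y^{-1}$ for type 1 and $X_2=y^{-1/2}w^m$ for type 2. Write $A_j=A(1+|j-j_*|)$.

From (3.3) and $kz^2=U\sqrt n$ we get $\int X_1\,d\mu_j\le A_j$. For type 2 we have $z=1$, so also $\int X_2\,d\mu_j\le A_j$. For type 1, $\int X_2\,d\mu_j\le\sum_{i\in I_j}1/i\le1$.

Relation (3.2) says that
$$y^{rp+\theta'}w^{p+\theta}=X_0^{c_0}X_1^{c_1}X_2^{c_2},\qquad c_0/q+c_1+c_2=1.$$
Hölder's inequality therefore gives
$$\int y^{rp+\theta'}w^{p+\theta}\,d\mu_j\le\|X_0\|_{L_q(\mu_j)}^{c_0}\,A_j^{c_1}\max(1,A_j)^{c_2}\le C(A_j+A_j^\delta).$$
Adding the four cases $\theta,\theta'=\pm2\delta$ gives the same bound for $\int y^{rp}w^p\omega^{2\delta}\,d\mu_j$. Since $\omega\ge2^{|j-j_*|-1}$ on the support of $\mu_j$, (3.4) follows. Summing over $j$ gives the other claims. ∎

### 3.3 Stability of the extreme problem

**Lemma 3.3.** *Let $B>0$.*

(a) *If $G(\bar\pi)\le1$ and $\|\bar\pi\|\le BU$, then $\bar\pi$ is $CB$-moderate, and so $F(\bar\pi)\le C(B+B^\delta)$.*

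(b) *On $(-\infty,B]$ the function $\mathsf u_\tau$ is bounded by $C_BU$ and is Lipschitz with constant $C_BU$.*

(c) *If $f\le B$, $0\le\theta\le1$, $F(\bar\pi)\ge f-\theta$ and $G(\bar\pi)\le1+\theta$, then $\|\bar\pi\|\ge\mathsf u_\tau(f)-C_B\theta U$.*

*Proof.* (a) By (1.1), $\pi_i(v^2+v^m)\le C\|\pi_i\|$. By Cauchy–Schwarz, $\sum_{i\in I_j}\|\pi_i\|\le2^{j/2}\|\bar\pi\|$.

(b) Given $A\ge1$, let $(\log w_0,\log y_0,\log\varkappa)$ be the vector whose scalar products with $e_0,e_1,e_2$ are $0,\log A,0$. Its length is at most $C_A$. By (3.2) with $\theta=\theta'=0$,
$$y_0^sw_0\varkappa^{1/q}=1,\qquad y_0^{rp}w_0^p\varkappa=A^{c_1}\ge A^\delta.$$
Choose $j$ with $y_0n\le2^j<2y_0n$. For $i\in I_j$ let $v_i=\pm4^{-|s|}w_0z$ with total probability $\varkappa k2^{-j}$. In all other cases let $v_i=0$. This probability is at most one: for type 1 because $\varkappa=y_0$, and for type 2 because $k/n\to0$.

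The measure $\mu$ has mass $\varkappa$ and is carried by $y_0\le y<4y_0$. So $G\le1$ and $F\ge cA^\delta$, while
$$\|\bar\pi\|^2\le(\varkappa k)^22^{-j}\big(\cosh(w_0^2z^2)-1\big)\le C_Ak^2z^4/n=C_AU^2.$$
Taking $A$ large gives $\mathsf u_\tau(B+1)\le C_BU$. Since $\mathsf u_\tau$ is nonnegative, nondecreasing and convex, both claims follow.

(c) Divide all coordinates by $1+\theta$. The new prior has $G\le1$ and $F\ge f-C_B\theta$, and its norm is no larger. Now apply (b). ∎

### 3.4 Truncation and averaging

The sets $\{i:l\eta\le\log_2i<(l+1)\eta\}$, $l=0,1,\dots$, will be called *blocks*. Every level is a union of blocks. A prior is *regular at scale $n$* if

- $\pi_i$ is the same for all $i$ in a block;
- every $\pi_i$ is supported on $[-L,L]$;
- $\pi_i=\delta_0$ outside the *window* $n/(4L)\le i\le4Ln$.

Since $\eta L\to\infty$, a block meeting the window has at least $n/L^2$ elements. A regular prior therefore satisfies
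$$\|\pi_i\|\le Ln^{-1/2}\|\bar\pi\|.\tag{3.5}$$

Given $\tau$ and $\bar\pi$, obtain $\bar\pi^\circ$ by replacing $v_i$ with $0$ whenever $\omega(i/n,|v_i|/z)>L$. Then obtain $\bar\pi^\sharp$ by replacing each $\pi_i^\circ$ with the average of these measures over the block of $i$. Neither step increases the norm, the second by convexity.

Call $\tau$ and $\tau'$ *neighbours* if they have the same type and their values of $p,1/q,r,s,\log_2n$ differ by at most $\eta$. Primes mark quantities computed for $\tau'$.

**Lemma 3.4.** *Let $\bar\pi$ be $A$-moderate for $\tau$, with $G(\bar\pi)\le1$. Let $\tau'$ be a neighbour of $\tau$ with $q'\le q$; the choice $\tau'=\tau$ is allowed. Then $\bar\pi^\sharp$ is regular at the scale of every neighbour of $\tau$, and*
$$|F'(\bar\pi^\sharp)-F(\bar\pi)|\le C_A/\Lambda,\qquad G'(\bar\pi^\sharp)\le1+C_A/\Lambda.$$

*Proof.* Regularity follows from the construction, since $z\le1$. By Lemma 3.2,
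$$F(\bar\pi)\le C_A,\qquad0\le F(\bar\pi)-F(\bar\pi^\circ)\le C_AL^{-\delta}=o(1/\Lambda).$$

Let $\mu^\circ$ be the measure attached to $\bar\pi^\circ$ and $\tau$. To pass to the measure attached to $\bar\pi^\sharp$ and $\tau'$, we multiply $\mu^\circ$ by $k/k'=e^{O(\eta)}$ and move its mass by $O(\eta)$ in the coordinates $\log y,\log w$. These coordinates are bounded by $\log L\le\Lambda$ in absolute value on the support of $\mu^\circ$.

The move, together with the change of exponents, thus multiplies $y^{rp}w^p$ and $y^sw$ by $e^{O(\eta\Lambda)}=1+O(1/\Lambda)$. Hence
$$F'(\bar\pi^\sharp)=(1+O(1/\Lambda))F(\bar\pi^\circ),\qquad G'(\bar\pi^\sharp)\le(1+C/\Lambda)\,\|y^sw\|_{L_{q'}(\mu^\circ)}.$$

On the support of $\mu^\circ$ we have $y^{rp}w^p\ge L^{-C}$, so $\mu^\circ$ has mass at most $C_AL^C$. As $0\le1/q'-1/q\le\eta$, Hölder's inequality bounds the last norm by $(C_AL^C)^\eta\,G(\bar\pi)\le1+C_A/\Lambda$. ∎

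## 4 Lower bounds

### 4.1 Gaussian approximation for regular priors

For a symmetric measure $\pi$ on $[-L,L]$, put
$$g_\pi(x)=\int\big(e^{-v^2/2}\cosh vx-1\big)\,\pi(dv).$$
The mixture $\int N(v,1)\,\pi(dv)$ has density $1+g_\pi$ with respect to $N(0,1)$. Also $E_0g_\pi=0$ and $E_0g_\pi g_\nu=(\pi,\nu)$.

Write $P_{\bar\pi}$ for the law of $x$ when $v$ is drawn from $\bar\pi$. For a regular prior with $\sigma=\|\bar\pi\|>0$, put
$$S_{\bar\pi}=\frac1\sigma\sum_ig_{\pi_i}(x_i),\qquad\mathcal L_{\bar\pi}=\frac{dP_{\bar\pi}}{dP_0}=\prod_i\big(1+g_{\pi_i}(x_i)\big).$$

**Lemma 4.1.** *Let $\bar\pi$ be regular at scale $n=n(\tau)$, with $\sigma=\|\bar\pi\|>0$. The following estimates are uniform in the priors and in $T\in\mathbb R$.*

(a) *If all $\nu_i$ are supported on $[-L,L]$ and $\sum_i\nu_i(v^2)\le n^{2/3}$, then*
$$P_{\bar\nu}(S_{\bar\pi}\le T)=\Phi\big(T-(\bar\pi,\bar\nu)/\sigma\big)+O(n^{-1/4}).$$

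(b) *If $\sigma\le3U$, then*
$$P_{\bar\pi}(\log\mathcal L_{\bar\pi}\le T^2/2+1)\ge\Phi(T-\sigma)-o(1).$$

*Proof.* (a) Let $W(x)=(1+x^2)\cosh Lx$. The inequalities
$$-v^2/2\le e^{-v^2/2}\cosh vx-1\le\tfrac12v^2x^2\cosh vx$$
give $|g_\pi|\le\pi(v^2)W\le\sqrt2\,\|\pi\|W$. Each fixed moment of $W$ under $N(0,1)$ is $e^{O(L^2)}=n^{o(1)}$.

Put $Y_i=g_{\pi_i}(x_i)/\sigma$. At most $4Ln$ of these variables are nonzero, and $|Y_i|\le\sqrt2Ln^{-1/2}W(x_i)$ by (3.5). Under $P_{\bar\nu}$, the density of $x_i$ relative to $N(0,1)$ differs from $1$ by at most $\nu_i(v^2)W\le L^2W$. Consequently
$$|E_{\bar\nu}Y_i^2-E_0Y_i^2|+(E_{\bar\nu}Y_i)^2\le n^{-1+o(1)}\nu_i(v^2),$$
$$\sum_iE_{\bar\nu}|Y_i|^l\le n^{1-l/2+o(1)},\qquad l=3,4.\tag{4.1}$$
Since $\sum_iE_0Y_i^2=1$, both $\sum_iE_{\bar\nu}Y_i^2$ and the variance of $S_{\bar\pi}$ equal $1+O(n^{-1/4})$. The mean of $S_{\bar\pi}$ is $(\bar\pi,\bar\nu)/\sigma$. The Berry–Esseen inequality now proves (a).

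(b) We may take $\bar\nu=\bar\pi$ above, because $\sum_i\pi_i(v^2)\le\sqrt{8Ln}\,\sigma\le n^{2/3}$. By (4.1),
$$E_{\bar\pi}\Big|\sum_iY_i^2-1\Big|+E_{\bar\pi}\sum_i|Y_i|^3=O(n^{-1/4}).$$
For $g>-1$ one has $\log(1+g)\le g-g^2/2+g^3/3$. As $U^3n^{-1/4}\to0$, it follows that
$$\log\mathcal L_{\bar\pi}\le\sigma S_{\bar\pi}-\sigma^2/2+1$$
with $P_{\bar\pi}$-probability $1-o(1)$. When $S_{\bar\pi}\le T$, the right side is at most $T^2/2+1$. By (a), this event has probability $\Phi(T-\sigma)+o(1)$. ∎

### 4.2 Mixtures of independent priors

**Lemma 4.2.** *Let $\Gamma_0\subset\Gamma$ be wide, and let $\sigma_\varepsilon\le3U$. Suppose that for each $\tau\in\Gamma_0$ there is a prior that is regular at scale $n(\tau)$, has norm in $(0,\sigma_\varepsilon]$, and gives $V_\varepsilon(\Gamma)$ probability $1-o(1)$, uniformly in $\tau$. Then*
$$\beta(\alpha,V_\varepsilon(\Gamma))\ge(1-\alpha)\Phi(U-\sigma_\varepsilon)-o(1).$$

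*Proof.* Choose $M=\lfloor\ell/\Lambda^2\rfloor$ points of $\Gamma_0$ whose values of $\phi$ are equally spaced across a fixed interval. By (3.1), their values of $\log n$ are separated by at least a fixed multiple of $\Lambda^2$. The windows have logarithmic length $O(\Lambda)$, so they are disjoint. The corresponding likelihood ratios $\mathcal L_1,\dots,\mathcal L_M$ are therefore independent under $P_0$.

Put
$$Z=\frac1M\sum_{l=1}^M\mathcal L_l\,\mathbf 1\{\mathcal L_l\le M/\Lambda\}.$$
Independence and $E_0\mathcal L_l=1$ give $\operatorname{Var}_0Z\le1/\Lambda$.

Define $T>0$ by $T^2/2+1=\log(M/\Lambda)$. Then $T=U+o(1)$, and Lemma 4.1(b) gives $E_0Z\ge\Phi(U-\sigma_\varepsilon)-o(1)$. For any test $\psi$ of level $\alpha$,
$$\beta(\psi,V_\varepsilon(\Gamma))+o(1)\ge\frac1M\sum_lE_0[(1-\psi)\mathcal L_l]\ge E_0[(1-\psi)Z]\ge(1-\alpha)E_0Z-\Lambda^{-1/2}.\qquad∎$$

### 4.3 Lower bounds for ellipsoids

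We prove part 2 of Theorem 1. We may assume $u_\varepsilon(\Gamma)\le2U$, since otherwise $\Phi(H_\varepsilon)\le\Phi(-U)\to0$. Fix $\gamma\in(0,1)$ and take $\tau\in\Gamma_\gamma$. Lemma 3.3(a) gives $f_\tau\le C$.

*The prior.* Let $B$ be a constant. By Lemma 3.3(b) there is a prior $\bar\nu$ with
$$F(\bar\nu)\ge f_\tau+B/\Lambda,\qquad G(\bar\nu)\le1,\qquad\|\bar\nu\|\le u_\varepsilon(\Gamma)+2\gamma\le3U.$$
By Lemmas 3.3(a) and 3.4, $\bar\nu^\sharp$ is regular and satisfies
$$f_\tau+(B-C_1)/\Lambda\le F(\bar\nu^\sharp)\le C_1,\qquad G(\bar\nu^\sharp)\le1+C_1/\Lambda,$$
where $C_1$ does not depend on $B$. Multiply all its coordinates by $1-(C_1+1)/\Lambda$. If $B$ is large enough, the result is a regular prior $\bar\pi$ with
$$f_\tau+1/\Lambda\le F(\bar\pi)\le C_1,\qquad G(\bar\pi)\le1-1/\Lambda,\qquad0<\|\bar\pi\|\le u_\varepsilon(\Gamma)+2\gamma.$$

*Concentration on the alternative.* Draw $v$ from $\bar\pi$. Its nonzero coordinates have $w\le L$ and $1/(4L)\le y\le4L$. So $F(v)$ is a sum of independent terms lying in $[0,L^C/k]$, with mean $F(\bar\pi)$. Its variance is at most $n^{-1/2+o(1)}$. By Chebyshev's inequality, $F(v)>f_\tau$ with probability $1-o(1)$.

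Also $G(v)<1$ with probability $1-o(1)$, uniformly in $q$:

- If $q\le\Lambda^2$, the same argument applies to $G(v)^q$. Its terms are at most $L^{Cq}/k\le n^{-1/2+o(1)}$, and its mean is at most $1-c/\Lambda$.
- If $\Lambda^2<q<\infty$, Markov's inequality bounds the probability of $G(v)\ge1$ by $(1-1/\Lambda)^q\le e^{-\Lambda}$.
- If $q=\infty$, then $G(v)<1$ almost surely.

Lemma 4.2 now gives $\beta(\alpha,V_\varepsilon(\Gamma))\ge(1-\alpha)\Phi(H_\varepsilon-2\gamma)-o(1)$. Since $\Phi$ is Lipschitz and $\gamma$ is arbitrary, the claim follows. ∎

### 4.4 Lower bounds for Besov bodies

We prove part 2 of Theorem 2. By Lemma 3.3(a), the condition $u_\varepsilon(\tau)\le cU$ makes $f_\tau$ as small as we wish when $c$ is small. So it suffices to treat the hypothesis $\rho_\varepsilon\le c\rho_\varepsilon^*$.

Choose $j$ with $n\le2^j<2n$. For $i\in I_j$ let $v_i=\pm\theta z$ with total probability $k2^{-j}$, where $0<\theta\le1/2$. In all other cases let $v_i=0$. This prior is regular, and
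$$\|\bar\pi\|^2=k^22^{-j}\big(\cosh(\theta^2z^2)-1\big)\le\theta^4U^2\le(U/4)^2.$$
With probability $1-O(1/k)$, the number of nonzero coordinates lies between $k/2$ and $2k$. In that case
$$2^{js}\|v\|_{l_q(I_j)}\le2^{|s|+1/q}\theta R/\varepsilon,\qquad2^{jr}\|v\|_{l_p(I_j)}\ge2^{-|r|-1/p}\theta\rho^*_\varepsilon/\varepsilon.$$
Taking first $\theta$ and then $c$ small puts $v$ strictly inside the alternative. Lemma 4.2 with $\sigma_\varepsilon=U/4$, together with the trivial bound $\beta\le1-\alpha$, completes the proof. ∎

## 5 Upper bounds for ellipsoids

### 5.1 A preliminary test

Let $d_m^2=\operatorname{Var}\xi_1^m$, and put
$$Q_j=\frac1{d_m2^{j/2}}\sum_{i\in I_j}(x_i^m-E\xi_1^m),\qquad T_j=U+2\sqrt{\log(j+1)}.$$
The test $\psi^0$ rejects when $Q_j>T_j$ for some $j\ge0$.

**Lemma 5.1.** *One has $\alpha(\psi^0)\to0$. There is a constant $A_0$ such that $E_v(1-\psi^0)\to0$ uniformly over $\tau\in\Gamma$ and over those $v\in V_\varepsilon(\tau,\rho_\varepsilon(\tau))$ that are not $A_0$-moderate for $\tau$. This holds both for ellipsoids and for Besov bodies.*

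*Proof.* The Chebyshev and Berry–Esseen inequalities give
$$P_0(Q_j>T_j)\le\min\{U^{-2},\ (j+1)^{-2}+C2^{-j/2}\}.$$
The sum over $j$ tends to zero by dominated convergence.

The first condition in (3.3) holds throughout either alternative. Since $j+1\le C\ell(1+|j-j_*|)$, we have $T_j\le CU(1+|j-j_*|)$. So, for $A_0$ large, a vector that is not $A_0$-moderate has a level $j$ with
$$\Sigma:=\sum_{i\in I_j}(v_i^2+v_i^m)\ge2d_m2^{j/2}T_j.$$

The binomial formula gives
$$E_vx_i^m-E\xi_1^m\ge v_i^2+v_i^m,\qquad\operatorname{Var}_vx_i^m\le C(1+v_i^{2m-2}).$$
Moreover $\sum_{i\in I_j}v_i^{2m-2}\le\Sigma^{2-2/m}$. By Chebyshev's inequality,
$$P_v(Q_j\le T_j)\le C\,\frac{2^j+\Sigma^{2-2/m}}{\Sigma^2}\le CU^{-2/m}.\qquad∎$$

### 5.2 Construction of the tests

We prove part 1 of Theorem 1. We may assume $u_\varepsilon(\Gamma)\ge1$, since otherwise the constant test $\alpha$ suffices.

Call $(\tau,v)$ a *remaining pair* if $\tau\in\Gamma$, $v\in V_\varepsilon(\tau,\rho_\varepsilon(\tau))$, and $v$ is $A_0$-moderate for $\tau$. For such a pair, Lemma 3.2 gives $f_\tau\le F(v)\le C$.

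Sort the remaining pairs into *cells* according to the type of $\tau$ and the integer parts of the six coordinates of
$$\eta^{-1}(p,\ 1/q,\ r,\ s,\ \log_2n,\ f_\tau).$$
Since $\log_2n\le C\ell$ and the other five quantities are bounded, there are at most $M=\lceil C\ell\Lambda^{12}\rceil$ cells.

Fix a nonempty cell, and let $n_0$ be the scale of one of its members. For each pair $(\tau,v)$ in the cell, form $v^\sharp$ using $\tau$. All these priors are regular at scale $n_0$. Let $\mathcal C$ be their weakly closed convex hull. Its elements are regular at scale $n_0$ as well. Each consists of finitely many nontrivial measures on $[-L,L]$, so $\mathcal C$ is compact and the norm is continuous on it.

We claim that
$$\|\bar\nu\|\ge u_\varepsilon(\Gamma)-CU/\Lambda\qquad\text{for all }\bar\nu\in\mathcal C.\tag{5.1}$$
By continuity, it is enough to consider a finite convex combination of priors $v^\sharp$. Among the finitely many parameters involved, let $\tau'$ have the smallest $q$. By Lemma 3.4, each of the priors being combined satisfies
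$$F'\ge f_{\tau'}-C/\Lambda,\qquad G'\le1+C/\Lambda.$$
These conditions are convex, so the combination satisfies them too. Lemma 3.3(c), applied to $\tau'$, gives (5.1).

Let $\bar\pi$ minimize the norm on $\mathcal C$. Differentiating the squared norm along segments from $\bar\pi$, and using (5.1), we obtain
$$(\bar\pi,\bar\nu)/\|\bar\pi\|\ge\|\bar\pi\|\ge u_\varepsilon(\Gamma)-o(1)\qquad\text{for all }\bar\nu\in\mathcal C.\tag{5.2}$$
We attach the statistic $S_{\bar\pi}$ to the cell. The test $\psi$ rejects if $\psi^0$ rejects, or if the statistic of some cell exceeds
$$T=\sqrt{2\log M}=U+o(1).$$

### 5.3 First and second kind errors

Lemma 4.1(a), with all $\nu_i=\delta_0$, gives
$$\alpha(\psi)\le\alpha(\psi^0)+M\big(\Phi(-T)+O(\varepsilon^c)\big)\le1/T+o(1)\to0.$$

By Lemma 5.1, the second kind error needs to be bounded only for a remaining pair $(\tau,v)$. Let $S_{\bar\pi}$ be the statistic of its cell. It is a nondecreasing function of each $|x_i|$. The law of $|x_i|$ depends only on $|v_i|$ and increases stochastically with it. Therefore
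$$E_v(1-\psi)\le P_v(S_{\bar\pi}\le T)\le P_{v^\circ}(S_{\bar\pi}\le T),$$
and the last probability is unchanged if the coordinates of $v^\circ$ get random signs.

We have $|v_i^\circ|\le L$. Summing (3.3) over the levels that meet the window gives $\sum_i(v_i^\circ)^2\le n_0^{1/2+o(1)}$. So Lemma 4.1(a) applies with $\bar\nu=v^\circ$.

Since $\bar\pi$ is constant on blocks, $(\bar\pi,v^\circ)=(\bar\pi,v^\sharp)$. As $v^\sharp\in\mathcal C$, (5.2) yields
$$E_v(1-\psi)\le\Phi\big(T-u_\varepsilon(\Gamma)+o(1)\big)+o(1)=\Phi(H_\varepsilon)+o(1).$$

Finally, put $\alpha'=\alpha-\alpha(\psi)$. The test $\alpha'+(1-\alpha')\psi$ has level at most $\alpha$ and second kind error at most $(1-\alpha)\Phi(H_\varepsilon)+o(1)$. Theorem 1 is proved. ∎

## 6 Upper bounds for Besov bodies

We prove part 1 of Theorem 2, using the test $\psi^0$ alone. By Lemma 3.3(b), the condition $u_\varepsilon(\Gamma)\ge CU$ makes all $f_\tau$ as large as we wish when $C$ is large. So it suffices to treat the hypothesis $\rho_\varepsilon\ge C\rho^*_\varepsilon$.

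If $v$ is $A_0$-moderate for $\tau$, then (3.4) gives
$$2^{jr}\|v\|_{l_p(I_j)}\le C_1\,2^{-\delta|j-j_*|/(2p)}\,\rho^*_\varepsilon(\tau)/\varepsilon.$$
The $l_h$-norm of this sequence is at most $C_2\rho_\varepsilon^*(\tau)/\varepsilon$, uniformly in $h\ge h_0$. For $C>C_2$, the alternative for $\tau$ therefore contains no $A_0$-moderate vector. Lemma 5.1 completes the proof. ∎

## Appendix. The main Gaussian regions

In [4, Section 1.2] these regions are described by exclusion. One requires $r>r_p$ and $J\ne0$, and removes the trivial region and the degenerate region $\{s>r>0,\ \bar\lambda\le0\}$. No point with $p=\infty$ is left.

We correct two sign misprints in that description.

- For $p\le2$ one should read $r_p=1/4-1/p$, in agreement with the point $x^*$ given there. Thus $r>r_p$ means $a_1>0$ for $p\le2$ and $a_2>0$ for $p\ge2$.
- For $q<p<2$ the condition on $I$ in the trivial region should read $I\ge0$. Otherwise points with $r>0$ and $s<r$ would count as Gaussian, although their alternatives contain one-coordinate vectors of arbitrarily small length.

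Direct calculation gives
$$4pJ=(p-2)(b_1-a_1)+2(p/q-1)a_1,\tag{A.1}$$
$$4pJ=(p-2)\bar\lambda+p(p/q-1)a_2.\tag{A.2}$$
Each point that is not excluded falls under one of four cases.

1. Let $p\le2$ and $p\le q$. Nontriviality means $b_1>a_1$, and (A.1) gives $J\le0$. The point is of type 1.
2. Let $2<p\le q$. If $J>0$, then (A.2) gives $\bar\lambda>0$, so the point is of type 2. If $J<0$, nontriviality means $b_1>a_1$, and (A.1) gives $a_1>0$, so the point is of type 1.
3. Let $p>q$, with $p\ge2$ or $J>0$. A point with $\bar\lambda\le0$ is trivial if $s\le r$; if $s>r$, it has $r>0$ and is degenerate. Hence $\bar\lambda>0$. Now (A.2) gives $J>0$ when $p\ge2$, and $a_2>0$ when $p<2$. The point is of type 2.
4. Let $q<p<2$ and $J<0$. Then (A.1) gives $b_1>a_1$, and the point is of type 1.
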